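\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\def\Hat{\widehat}
\def\ra{\rangle}
\def\la{\langle}
\def\ve{\varepsilon}
\def\ph{\varphi}
\def\B{\mathbb B}
\def\R{\mathbb R}
\def\ox{\bar x}
\def\oy{\bar y}
\def\oz{\bar z}
\def\ot{\bar t}
\def\O{\Omega}
\def\dom{\mathop{\rm dom}}
\def\co{\mathop{\rm co}}
\def\Int{\mathop{\rm int}}
\def\h{\hfill\square}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf Differentiability of Minimal Time Functions of Planar Games\\ without Controllability}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
{\small{\bf Abstract.} We study the minimal time function of a system subject to a disturbance, whose Hamiltonian $h(x,p)$ need not be convex or coercive. For bounded Lipschitz dynamics in the plane and any closed target, this function is differentiable, and hence calm, at almost every point $x$ of its domain outside the target at which no component of $\{h(x,\cdot)>0\}$ is a half-plane. Continuity is not assumed. For constant planar dynamics we determine exactly when differentiability almost everywhere holds for all targets. On open sets of continuity, it holds if and only if $\{h=1\}$ contains no straight line. These criteria fail in dimension three, where a polyhedral game satisfying them has a continuous minimal time function that is calm nowhere outside the target.\\[1ex]
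{\bf Key words.} minimal time function, calmness, Fr\'echet subdifferential, differential game, Rademacher theorem.\\
{\bf AMS subject classifications.} 49J52, 49N70, 49L25, 26B05}

\section{Introduction}

The minimal time function to a closed target $\O$ with constant convex dynamics $F$,
\begin{equation}\label{mt}
T^F_\O(x):=\inf\big\{t\ge0\;\big|\;(x+tF)\cap\O\ne\emptyset\big\},
\end{equation}
need not be Lipschitz, or even continuous, when $0\notin\Int F$. Several formulas for its subgradients were proved in \cite{MN} under a calmness assumption, which Nam and Cuong \cite{NC} removed. Such formulas leave open a basic question: without controllability, at how many points is a minimal time function calm, or differentiable?

For \eqref{mt} in $\R^n$ with $\Int F\ne\emptyset$ the answer is simple. After adding a linear function, $T^F_\O$ is monotone with respect to a solid cone, so it is differentiable almost everywhere in its domain \cite{BBL,CC}. Finer results for nonlinear systems, under conditions on the target or the dynamics, are given in \cite{ABC,CMN,CNN}. All of these concern convex Hamiltonians.

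Convexity is lost when the system is subject to a disturbance. The minimal time function $T$ is then the value of a pursuit game in the sense of Isaacs \cite{I}, and a generalized solution of $h(x,\nabla T)=1$. It is Lipschitz under a controllability condition on the boundary of the target; see \cite{BCD,So}. Without such a condition it may jump across barriers \cite{Ca}. Regularizing effects for nonconvex equations are known under structural conditions on the Hamiltonian \cite{Li}, but we know of no general theorem on differentiability almost everywhere for such games.

This paper gives one in the plane. Call $x$ \emph{critical} if some component of $\{p\mid h(x,p)>0\}$ is an open half-plane. Theorem \ref{main} states that, for bounded Lipschitz planar dynamics and every closed target, $T$ is differentiable at almost every noncritical point of $\dom T\setminus\O$. Critical points are exceptional: if an isotropic disturbance of size $w$ is added, they form a null set for all but countably many $w$ (Corollary \ref{generic}).

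For constant planar dynamics, Theorem \ref{sharp} also settles the critical case. Differentiability almost everywhere holds for all targets if and only if there is no line on which $h$ stays between two positive constants. On open sets where $T$ is finite and continuous, it holds for all targets if and only if there is no line on which $h=1$. Section 6 shows that these criteria are no longer sufficient in $\R^3$. We do not treat critical points of state-dependent dynamics.

The main tool is a vertex principle for functions whose Fr\'echet subgradients stay away from the walls of a polyhedral fan. It yields a Rademacher theorem in every dimension (Theorem \ref{walls}), although the subgradients may have the whole space as their convex hull. Three ideas have earlier sources. Sorting planar growth by the position of its stable directions relative to semicircles is familiar in bootstrap percolation \cite{BSU}. Passing from cone conditions to one-sided differentials is classical \cite[Chapter IX]{Sa}. The counting of oscillations in Section 5 is in the spirit of Matano's lap number \cite{Mat} and of Marconi's estimates for bounded entropy solutions \cite{Mar}.

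Throughout, $\B(x;r)$ and $\B^{\rm o}(x;r)$ are closed and open Euclidean balls, $|E|$ is Lebesgue measure, $d(x;E)$ is the distance to $E$, and $s^+:=\max\{s,0\}$. A function $\ph$, finite at $\ox$, is \emph{calm} there if $|\ph(x)-\ph(\ox)|=O(\|x-\ox\|)$. Its Fr\'echet subdifferential $\Hat\partial\ph(\ox)$ consists of all $p$ with $\ph(x)\ge\ph(\ox)+\la p,x-\ox\ra-o(\|x-\ox\|)$. Differentiability is meant in the Fr\'echet sense.

\section{Preliminaries}

In this section we define the minimal time function of a game and collect the facts about it that are needed later. Consider the system
\[
\dot y=f(y,a,b),\quad y(0)=x\in\R^n,\quad a\in A,\ b\in B,
\]
with control $a$ and disturbance $b$. We always assume that $A$ and $B$ are compact and that $f$ is continuous, bounded by $M>0$, and Lipschitz in $y$ with constant $L>0$. The dynamics are \emph{constant} if $f$ does not depend on $y$. The Hamiltonian
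\[
h(x,p):=\min_{b\in B}\max_{a\in A}\la -p,f(x,a,b)\ra
\]
is positively homogeneous and $M$-Lipschitz in $p$, and $|h(x,p)-h(y,p)|\le L\|x-y\|\|p\|$. Given a nonempty closed target $\O$, put
\[
U(t,x):=\inf_{\bf a}\sup_{b(\cdot)}\min_{0\le s\le t}\min\{1,d(y(s);\O)\},\qquad
T(x):=\inf\{t\ge0\mid U(t,x)=0\},
\]
where $\bf a$ runs over the nonanticipative strategies. For $f(y,a,b)=a\in F$ this is \eqref{mt}. The function $U$ is locally Lipschitz, nonincreasing in $t$, and a viscosity solution of
\begin{equation}\label{HJ}
U_t+h^+(x,\nabla_xU)=0,\qquad t>0;
\end{equation}
see \cite{ES,ML,MBT}. Hence $T$ is lower semicontinuous (l.s.c.), vanishes exactly on $\O$, and
\[
\O_t:=\{x\mid T(x)\le t\}=\{x\mid U(t,x)=0\}.
\]

We use the following standard facts. For the first three see \cite{BCD,G}, and for the last see \cite{BBL,CC}. Given a convex cone $C\ni0$, we call $\ph$ \emph{$C$-nondecreasing} on $D$ if $\ph(x)\le\ph(y)$ whenever $x,y\in D$ and $y-x\in C$.

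\medskip
\noindent{\bf (F1)} Let $V$ and $W$ be continuous on the cone $\{(s,x)\mid t-\tau\le s\le t,\ \|x-z\|\le M(t-s)\}$. If they are respectively a viscosity subsolution and supersolution of \eqref{HJ} in its interior, then $(V-W)(t,z)\le\max_{\B(z;M\tau)}(V-W)(t-\tau,\cdot)$.\\[1ex]
{\bf (F2)} For a first-order equation that is continuous and positively homogeneous in the gradient, continuous subsolutions and supersolutions are preserved by locally uniform limits and by composition with continuous nondecreasing functions. Finite maxima of subsolutions are subsolutions.\\[1ex]
{\bf (F3)} Let $\ph_k$ be l.s.c.\ on an open set, and let $\ph(x):=\inf\{\liminf_k\ph_k(x_k)\mid x_k\to x\}$ be finite there. If $q\in\Hat\partial\ph(x)$, then along a subsequence there are $x_k\to x$ and $q_k\in\Hat\partial\ph_k(x_k)$ with $\ph_k(x_k)\to\ph(x)$ and $q_k\to q$.\\[1ex]
{\bf (F4)} If $\Int C\ne\emptyset$, every $C$-nondecreasing function $\R^n\to\R$ is differentiable a.e.

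\medskip
The first lemma follows the sets $\O_t$ and their complements backward in time.

\begin{Lemma}\label{back}
Let $0<\tau\le t$ and $z,p\in\R^n$, and let $\alpha\le h^+(x,p)\le\beta$ for $x\in\B(z;M\tau)$.\\[1ex]
{\rm\bf (i)} If $z\in\O_t$, there is $z'\in\O_{t-\tau}\cap\B(z;M\tau)$ with $\la p,z-z'\ra\le\beta\tau$.\\
{\rm\bf (ii)} If $z\notin\O_t$, there is an $M$-Lipschitz path $\zeta$ on $[0,\tau]$ such that $\zeta(0)=z$, $\zeta(s)\notin\O_{t-s}$, and $\la p,\zeta(s)\ra+\alpha s$ is nonincreasing.\\[1ex]
Consequently, if $x\in\dom T\setminus\O$, then $h(x,p)\ge1$ for all $p\in\Hat\partial T(x)$, with equality if $T$ is differentiable at $x$.
\end{Lemma}
{\bf Proof.} Put $\ell_\beta(s,x):=\la p,x-z\ra+\beta(t-s)$. In the cone of (F1), $\ell_\beta$ is a subsolution and $\ell_\alpha$ is a supersolution.

If (i) fails, compactness gives $\ve>0$ such that $U(t-\tau,\cdot)\ge\ve$ on the part of $\B(z;M\tau)$ where $\ell_\beta(t-\tau,\cdot)\ge-\ve$. Comparison with $\min\{\ve,(\ell_\beta+\ve)^+\}$ yields $U(t,z)\ge\ve$, a contradiction.

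For (ii), let $c:=U(t,z)>0$. There is $z'\in\B(z;M\tau)$ with $U(t-\tau,z')\ge c$ and $\la p,z-z'\ra\ge\alpha\tau$. Otherwise, for some $\ve\in(0,1)$, we would have $U(t-\tau,\cdot)\le c-\ve$ on the part of the ball where $\ell_\alpha(t-\tau,\cdot)\le\ve$, and comparison with $c-\ve+2\ell_\alpha^+/\ve$ would give $c\le c-\ve$. Apply this step on $k$ equal subintervals, interpolate linearly, and pass to a uniform limit of the resulting paths.

Finally, (i) with $t=T(x)$ gives $-\tau\ge T(z')-T(x)\ge-\tau h^+(x,p)-o(\tau)$, so $h(x,p)\ge1$. If $p=\nabla T(x)$, then (ii) with $t=T(x)-\tau^2$ gives $-\tau-\tau^2\le-\tau h^+(x,p)+o(\tau)$, so $h(x,p)\le1$. $\h$

\begin{Definition}
Let $\ph$ be an l.s.c.\ function with values in $(-\infty,\infty]$. We call $x\in\dom\ph$ a \emph{monotone point} if $\min\{\ph,t\}+\ell$ is $C$-nondecreasing on a ball around $x$ for some $t>\ph(x)$, some linear function $\ell$, and some convex cone $C$ with nonempty interior.
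\end{Definition}

\begin{Lemma}\label{mono}
An l.s.c.\ function $\ph$ is differentiable at almost every monotone point.
\end{Lemma}
{\bf Proof.} We may take the ball $D$ in the definition open, with $\psi:=\min\{\ph,t\}+\ell$ bounded on it. The function $x\mapsto\sup(\{\inf_D\psi\}\cup\psi(D\cap(x-C)))$ is a $C$-nondecreasing extension of $\psi$ to $\R^n$. By (F4), $\min\{\ph,t\}$ is differentiable a.e.\ in $D$, and near such a point with $\ph<t$ it coincides with $\ph$. Countably many sets $D\times(-\infty,t)$ cover the graph of $\ph$ over the monotone points. $\h$

\medskip
The examples will be computed with the next observation. Write $x=(x',x_n)$.

\begin{Lemma}\label{graph}
Let $g$ be continuous and periodic on $\R^{n-1}$, let $c>0$, and suppose that $W:=x_n+g(x')-ct$ is a viscosity solution of \eqref{HJ}. Then $T(x)=(x_n+g(x'))^+/c$ for the target $\O=\{x_n+g(x')\le0\}$.
\end{Lemma}
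{\bf Proof.} Since $g$ is uniformly continuous, $\phi_1(W)\le U\le\phi_2(W)$ at $t=0$ for some continuous nondecreasing functions $\phi_i$ that vanish exactly on $(-\infty,0]$. By (F1) and (F2), these inequalities hold for all $t$. $\h$

\section{Fr\'echet Subgradients Avoiding the Walls of a Fan}

In this section we prove a differentiability theorem for general l.s.c.\ functions. Let $P\subset\R^n$ be a polytope with $0\in\Int P$ and vertices $v_1,\dots,v_m$. Define
\[
C_j:=\R_+(P-v_j),\qquad K_j:=\{p\mid\la p,u\ra\ge0\ \mbox{for all }u\in C_j\},\qquad \Gamma(P):=\bigcup_{i\ne j}K_i\cap K_j.
\]
Thus $p\in\Gamma(P)$ if and only if $\la p,\cdot\ra$ has more than one minimizer on $P$. In the plane, $\Gamma(P)$ is the union of the rays spanned by the inner normals to the sides of $P$.

Let $D\subset\R^n$ be open and let $\ph\colon D\to(-\infty,\infty]$ be l.s.c. For $\delta>0$ and $c\le\infty$, consider the condition
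\begin{equation}\label{avoid}
d(p;\Gamma(P))\ge\delta\quad\mbox{whenever }p\in\Hat\partial\ph(x)\mbox{ and }\ph(x)<c.
\end{equation}

\begin{Lemma}\label{vertex}
Assume \eqref{avoid} and let $\ph(y)<c$.\\[1ex]
{\rm\bf (i)} If $y$ is a local minimizer of $\ph$ on $P':=z+\lambda P$, where $\lambda>0$, then $y$ is a vertex of $P'$.\\
{\rm\bf (ii)} If $y$ is a local minimizer of $\ph$ on $y+C_j$, then $\ph$ is $C_j$-nondecreasing on $(y-C_j)\cap\B(y;\eta)$ for some $\eta>0$. In particular, $\ph\le\ph(y)$ on this set.
\end{Lemma}
{\bf Proof.} (i) Let $x_k$ minimize $\ph+k\,d(\cdot;P')^2+\|\cdot-y\|^2$ on a small closed ball around $y$. Then $\ph(x_k)\le\ph(y)$, and $x_k\to y$ by lower semicontinuity. Let $w_k$ be the projection of $x_k$ onto $P'$ and put $q_k:=2k(w_k-x_k)$. The function $\la q_k,\cdot\ra$ attains its minimum on $P'$ at $w_k$. If $y$ is not a vertex, neither is $w_k$ for large $k$, and so $q_k\in\Gamma(P)$. Since $q_k-2(x_k-y)\in\Hat\partial\ph(x_k)$, this contradicts \eqref{avoid}.

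(ii) By (i), applied to $z+\lambda(P-v_j)$ with $\lambda$ large, a local minimizer of $\ph$ on a cone $z+C_j$ with value below $c$ must be $z$. Choose a linear function $\ell$ that is positive on $C_j\setminus\{0\}$. For small $\ve>0$ consider the compact sets
\[
S_z:=\{x\in z+C_j\mid\ell(x-y)\le\ve\},
\]
and call the part where equality holds the base of $S_z$. We have $\ph>\ph(y)$ on the base of $S_y$, since a point of equality would be a local minimizer on $y+C_j$. By lower semicontinuity, $\ph>\ph(y)$ on the base of $S_z$ for all $z$ near $y$.

If in addition $z\in y-C_j$, then $y\in S_z$. The minimum of $\ph$ on $S_z$ is therefore attained off the base, and hence at $z$. Since $(z+C_j)\cap(y-C_j)\subset S_z$, assertion (ii) follows. $\h$

\medskip
We can now prove the main result of this section.

\begin{Theorem}\label{walls}
Assume \eqref{avoid} with $c=\infty$. Then $\ph$ is differentiable a.e.\ in $\dom\ph$. Moreover, there is a constant $c_P$, depending only on $P$, such that every sublevel set of $\ph$ has perimeter at most $c_Pr^{n-1}$ in $\B^{\rm o}(x;r)$ whenever $\B(x;r)\subset D$. In particular, $\min\{\ph,t\}\in BV_{\rm loc}(D)$ for all $t\in\R$.
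\end{Theorem}
{\bf Proof.} Let $A_j$ be the set of $y\in\dom\ph$ that minimize $\ph$ locally on $y+C_j$. Let $O_j$ be the open set of points near which $\ph$ is finite and $C_j$-nondecreasing. By Lemma \ref{vertex}(ii), $O_j$ has positive lower density at every point of $A_j$. Hence $|A_j\setminus O_j|=0$. The sets $O_j$ are pairwise disjoint. Indeed, if $O_i\cap O_j\ne\emptyset$, then $\ph$ has a Fr\'echet subgradient at some point of this open set, and that subgradient lies in $K_i\cap K_j$.

Put $O:=\bigcup_jO_j$ and $E:=\{\ph\le t\}$, and let $\B(0;R_0)\subset P\subset\B(0;R)$. For small $\rho>0$ define
\[
E_\rho:=\{z\in\B^{\rm o}(x;r)\mid(z+\rho P)\cap E\ne\emptyset\}.
\]
For $z\in E_\rho$, Lemma \ref{vertex}(i) shows that $\ph$ attains its minimum on $z+\rho P$ at a vertex $z+\rho v_j$, which belongs to $A_j\cap E$. Therefore
\begin{equation}\label{count}
|E_\rho|\le\sum_j|A_j\cap E\cap\B(x;r+R\rho)|\le|O\cap E\cap\B(x;r+R\rho)|.
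\end{equation}
Since $E\cap\B^{\rm o}(x;r)\subset E_\rho$, letting $\rho\downarrow0$ shows that almost every point of $E$ lies in $O$. Lemma \ref{mono} gives the first assertion.

The functions $(1-d(\cdot;E)/(R_0\rho))^+$ converge on $\B^{\rm o}(x;r)$ to the characteristic function of $E$. Their total variations there are at most $|E_\rho\setminus E|/(R_0\rho)$, and \eqref{count} gives $|E_\rho\setminus E|\le|\B(x;r+R\rho)|-|\B(x;r)|$. This proves the perimeter bound. The last assertion follows from the coarea formula. $\h$

\section{Differentiability of Minimal Time Functions at Noncritical Points}

In this section we return to games with state-dependent dynamics. We begin with two cases that can be handled in every dimension.

\begin{Proposition}\label{open}
Let $\ox\notin\O$ and assume one of the following.\\[1ex]
{\rm\bf (a)} For some unit vector $e$, we have $h(\ox,p)>0$ whenever $p\ne0$ and $\la p,e\ra\le0$.\\
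{\rm\bf (b)} For some polytope $P$ as in Section 3, we have $h(x,\cdot)\le0$ on $\Gamma(P)$ for all $x$ near $\ox$.\\[1ex]
Then, in a neighborhood of $\ox$, the function $T$ is differentiable a.e.\ in its domain and $\min\{T,t\}$ has bounded variation for every $t>0$.
\end{Proposition}
{\bf Proof.} In case (b), Lemma \ref{back} gives \eqref{avoid} with $\delta=1/M$, and Theorem \ref{walls} applies.

In case (a), there are $\ve\in(0,1)$ and a ball $D$ around $\ox$ such that $h(x,p)\ge\ve$ for $x\in D$, $\|p\|=1$, and $\la p,e\ra\le\ve$. With $\lambda:=2/\ve$ it follows that $\la p,u\ra+\lambda h^+(x,p)\ge0$ for all $p$, all $x\in D$, and all $u\in\B(e;\ve)$. Since \eqref{HJ} holds a.e., we get $\la\nabla_xU,u\ra\ge\lambda U_t$ a.e.\ in $(0,\infty)\times D$. Hence
\[
T(x)\le T(x+su)+\lambda s\quad\mbox{whenever }s\ge0\mbox{ and }x,x+su\in D.
\]
Thus $\min\{T,t\}+\lambda(1-\ve)^{-1}\la e,\cdot\ra$ is nondecreasing on $D$ with respect to $\R_+\B(e;\ve)$. Its distributional derivatives along this cone are nonnegative measures, and Lemma \ref{mono} applies. $\h$

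\medskip
From now until Section 6 we take $n=2$. The set of \emph{stable directions} at $x$ is
\[
{\cal S}(x):=\{p\mid\|p\|=1,\ h(x,p)\le0\}.
\]
A component of $\{h(x,\cdot)>0\}$ is an open half-plane exactly when ${\cal S}(x)$ misses an open semicircle and contains both of its endpoints. So $x$ is critical if and only if $0$ lies on the boundary of $\co{\cal S}(x)$.

\begin{Theorem}\label{main}
Let $n=2$. For every closed target, $T$ is differentiable and satisfies $h(x,\nabla T(x))=1$ at almost every noncritical point $x\in\dom T\setminus\O$.
\end{Theorem}

The difficulty is that directions stable at one point need not be stable nearby. In the next two lemmas we fix a point
\begin{equation}\label{inner}
\ox\in\dom T\setminus\O\quad\mbox{with}\quad0\in\Int\co{\cal S}(\ox).
\end{equation}
Choose finitely many $\xi_i\in{\cal S}(\ox)$ with $0\in\Int\co\{\xi_i\}$, and put $P:=\{v\mid\la\xi_i,v\ra\ge-1\mbox{ for all }i\}$. Then $\B(0;1)\subset P\subset\B(0;R)$ for some $R$, and $h(\ox,\cdot)\le0$ on $\Gamma(P)$.

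Call $y\in\dom T$ a \emph{cone point} if it is a local minimizer of $T$ on $y+C$ for some convex cone $C\ni0$ with nonempty interior. Denote the set of cone points by $\cal C$.

\begin{Lemma}\label{density}
The set $\cal C$ is measurable. At almost every point of $\cal C$, the function $T$ has an approximate gradient that is also a Fr\'echet subgradient. Moreover, $\cal C$ has positive lower density at every point satisfying \eqref{inner}.
\end{Lemma}
{\bf Proof.} Given a cone $C$ as above, an open ball $D$, and $t>0$, put
\[
\psi(y):=\min\Big\{t,\ \inf_{(y+C)\cap D}T\Big\}.
\]
This function is $C$-nondecreasing, hence differentiable a.e., and $\psi\le T$ on $D$. The set $\cal C$ is a countable union of sets $\{y\in D\mid\psi(y)=T(y)\}$, so it is measurable. At a density point of such a set that belongs to it and where $\psi$ is differentiable, $\nabla\psi$ is both a Fr\'echet subgradient and the approximate gradient of $T$.

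Now let $\ox$ satisfy \eqref{inner}, put $\ot:=T(\ox)$, and fix $\theta\in(0,\ot)$ with $3LR\theta<1$. Take $r$ so small that $T>\ot-\theta$ on $D_r:=\B^{\rm o}(\ox;3Rr)$. For $z\in\B(\ox;r/2)$ consider the shrinking polygons
\[
P_z(t):=z+\lambda(t)P,\qquad\lambda(t):=r+r(\ot-t)/\theta,\qquad\ot-\theta\le t\le\ot.
\]
They contain $\ox$ and lie in $D_r$. Hence there is a first time $t(z)>\ot-\theta$ at which $P_z(t)$ meets $\O_t$, and $T\ge t(z)$ on $P_z(t(z))$. The function $t(\cdot)$ is l.s.c.

Any point $y$ of this first intersection is a vertex. Otherwise at most one of the inequalities $\la\xi_i,y-z\ra\ge-\lambda(t(z))$ is an equality. Apply Lemma \ref{back}(i) with the corresponding $\xi_i$, or with any $\xi_i$ if there is none. Since $h^+(\cdot,\xi_i)\le3LRr<r/\theta$ on $D_r$, for small $\tau$ we obtain a point of $\O_{t(z)-\tau}\cap P_z(t(z)-\tau)$, which is impossible. Thus $y$ is one of the points
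\[
y_j(z):=z+\lambda(t(z))v_j,
\]
and it is a cone point.

The Borel sets $Z_j:=\{z\mid y_j(z)\in\O_{t(z)}\}$ cover $\B(\ox;r/2)$. Suppose that $z$ and $z':=z+sv_j$ lie in $Z_j$, with $s>0$. Then $s\le r$, so $y_j(z)\in P_{z'}(t(z))$ and hence $t(z')\le t(z)$. Consequently $y_j(z')-y_j(z)=s'v_j$ with $s'\ge s$. On each line parallel to $v_j$, the set $Z_j$ is therefore a $1$-Lipschitz image of a subset of ${\cal C}\cap D_r$ on the same line. Fubini's theorem gives $|Z_j|\le|{\cal C}\cap D_r|$, and so $m|{\cal C}\cap D_r|\ge\pi r^2/4$. $\h$

\medskip
It remains to exclude thin sets on which $T$ is too large.

\begin{Lemma}\label{spike}
Let $\ox$ satisfy \eqref{inner}. If $p\in\Hat\partial T(\ox)$ is the approximate gradient of $T$ at $\ox$, then $T$ is differentiable at $\ox$.
\end{Lemma}
{\bf Proof.} Otherwise there are $\ve>0$ and $y_k\to\ox$ such that $T(y_k)>s_k+3\ve r_k$, where $r_k:=\|y_k-\ox\|$ and $s_k:=T(\ox)+\la p,y_k-\ox\ra$. Put
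\[
T_k(x):=\big(T(y_k+r_kx)-s_k\big)/r_k.
\]
Since $p$ is a subgradient, $T_k\ge\la p,\cdot\ra-o(1)$ locally uniformly. Since $p$ is the approximate gradient, every $x$ is the limit of points $x_k$ with $T_k(x_k)\to\la p,x\ra$.

By Lemma \ref{back}, $h(\cdot,p)\ge1/2$ near $\ox$. Part (ii) of that lemma gives, after rescaling, $M$-Lipschitz paths $\zeta_k$ on $[0,2\ve]$ starting at $0$, along which $T_k>\ve$ and $\la p,\zeta_k\ra$ decreases at rate at least $1/2$. Each path crosses the strip $\Sigma:=\{-\ve<\la p,x\ra<0\}$ as a graph over the $p$-axis, with a Lipschitz constant independent of $k$. It divides $\Sigma$ into two open sides $\Sigma_k^\pm$. Along a subsequence, these graphs converge uniformly to a Lipschitz graph $\Lambda$ with open sides $\Sigma^\pm$.

Define $\ph_k:=\min\{T_k,\ve\}$ on $\Sigma_k^+$ and $\ph_k:=\ve$ on the rest of $\Sigma$. This function is l.s.c.\ because $T_k>\ve$ near the path. Its lower limit $\ph$ in the sense of (F3) equals $\la p,\cdot\ra$ on $\Sigma^+\cup\Lambda$ and $\ve$ on $\Sigma^-$. Where $\ph_k<0$, the subgradients of $\ph_k$ are subgradients of $T$ at the corresponding points. By (F3) and Lemma \ref{back}, $h(\ox,q)\ge1$ whenever $q\in\Hat\partial\ph(x)$ and $\ph(x)<0$. So $\ph$ satisfies \eqref{avoid} with $c=0$.

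Take $y\in\Lambda$ and $j$ with $p\in K_j$. Then $y$ minimizes $\ph$ on $(y+C_j)\cap\Sigma$. By Lemma \ref{vertex}(ii), the part of $y-C_j$ near $y$ misses $\Sigma^-$. Exchanging the two sides shows that it also misses $\Sigma^+$. This is impossible, because $\Lambda$ has empty interior. $\h$

\medskip
\noindent{\bf Proof of Theorem \ref{main}.} If $0\notin\co{\cal S}(x)$, the separation theorem gives condition (a) of Proposition \ref{open} at $x$. All other noncritical points of $\dom T\setminus\O$ satisfy \eqref{inner}. By Lemma \ref{density} and the Lebesgue density theorem, almost all of them are cone points to which Lemma \ref{spike} applies. The equation follows from Lemma \ref{back}. $\h$

\medskip
The next corollary shows in what sense critical points are exceptional.

\begin{Corollary}\label{generic}
Let $n=2$, and add to $f$ a further disturbance ranging over $\B(0;w)$. For all but countably many $w\ge0$ there is a closed null set $N_w$, containing all critical points, such that for every closed target $T$ is differentiable a.e.\ in $\dom T\setminus\O$ and $\min\{T,t\}\in BV_{\rm loc}(\R^2\setminus(\O\cup N_w))$ for all $t>0$.
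\end{Corollary}
{\bf Proof.} The new Hamiltonian is $h(x,p)-w\|p\|$. The function
\[
\kappa(x):=\max_{\|e\|=1}\min\{h(x,p)\mid\|p\|=1,\ \la p,e\ra\le0\}
\]
is continuous, so $N_w:=\{\kappa=w\}$ is closed, and it is null for all but countably many $w$. If $\kappa(x)>w$, condition (a) of Proposition \ref{open} holds. If $\kappa(x)<w$, the open subset of the circle where $h(x,\cdot)<w$ lies in no closed semicircle. It then contains the inner normals of a polygon, which gives condition (b). In neither case is $x$ critical. $\h$

\section{Minimal Time Functions with Constant Dynamics}

In this section we give necessary and sufficient conditions for constant planar dynamics. Points are written $z=(x,y)$, and $e_1,e_2$ is the standard basis.

\begin{Theorem}\label{sharp}
Let $n=2$ and let the dynamics be constant.\\[1ex]
{\rm\bf (i)} The function $T$ is differentiable a.e.\ in $\dom T\setminus\O$ for every closed target if and only if there is no straight line on which $0<\inf h\le\sup h<\infty$.\\
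{\rm\bf (ii)} The function $T$ is differentiable a.e.\ in each open subset of $\R^2\setminus\O$ on which it is finite and continuous, for every closed target, if and only if $\{h=1\}$ contains no straight line.
\end{Theorem}

For example, $h(p)=\min\{2|p_2|,|p_1|+|p_2|\}$ satisfies the condition in (ii) but not that in (i).

In view of Theorem \ref{main}, the work lies in the critical case. Until the proof of the theorem we assume that
\begin{equation}\label{crit}
h(e_1)=h(-e_1)=0,\qquad\mbox{and we put}\quad H(s):=h^+(-s,1).
\end{equation}
Then $h^+(p)\le M|p_2|$, and so $0\le H\le M$.

\begin{Lemma}\label{transport}
Assume \eqref{crit}.\\[1ex]
{\rm\bf (i)} If $z\in\O_t$ and $0\le\tau\le t$, then $z+\sigma e_2\in\O_{t-\tau}$ for some $|\sigma|\le M\tau$.\\
{\rm\bf (ii)} If $z\notin\O_t$ and $z+v\in\O_t$, there is an $M$-Lipschitz path $z(\cdot)$ on $[0,t]$ with $z(t)=z$ such that $z(s)\notin\O_s$ and $z(s)+v\in\O_s$ for all $s$.
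\end{Lemma}
{\bf Proof.} (i) By the Hopf--Lax formula, $V(s,z):=\min\{U(t-\tau,z+\sigma e_2)\mid|\sigma|\le M(s-t+\tau)\}$ solves $V_s+M|V_y|=0$. It is thus a subsolution of \eqref{HJ}, and (F1) gives $V(t,z)\le U(t,z)=0$.

(ii) Let $c:=U(t,z)$ and $V:=\min\{U,c\}$. Both $V$ and its translate by $v$ solve \eqref{HJ}. The difference $V(s,\cdot)-V(s,\cdot+v)$ is at most $c$, with equality exactly where $U(s,\cdot)\ge c$ and $U(s,\cdot+v)=0$. By (F1), a point of equality at time $s$ has a point of equality at time $s-\tau$ within distance $M\tau$. Iterate and pass to the limit as in Lemma \ref{back}(ii). $\h$

\medskip
Part (i) implies the following property.
\begin{equation}\label{ends}
\begin{array}{c}
\mbox{On a compact vertical segment that misses $\O$,}\\
\mbox{a finite minimum of $T$ is attained only at endpoints.}
\end{array}
\end{equation}
Call $z\in\dom T\setminus\O$ \emph{ascending} if $T(z+\sigma e_2)>T(z)$ for some $\sigma>0$ such that $[z,z+\sigma e_2]$ misses $\O$. Define \emph{descending} points using $\sigma<0$. Both sets are Borel, since $\sigma$ may be taken rational. By \eqref{ends}, every other point of $\dom T\setminus\O$ is a strict local maximizer on its vertical line. There are only countably many such points on each line, so they form a null set.

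Fix an ascending point $\oz=(\ox,\oy)$ and put $\ot:=T(\oz)$. By \eqref{ends} and lower semicontinuity, there is an arbitrarily small closed rectangle $Q=I\times[y_0,y_1]$, disjoint from $\O$ and with $\oz\in\Int Q$, such that $T>t_1$ on its top side for some $t_1>\ot$. Again by \eqref{ends},
\begin{equation}\label{incr}
T(x,y')<T(x,y)\quad\mbox{whenever }(x,y)\in Q\cap\O_{t_1}\mbox{ and }y_0\le y'<y.
\end{equation}
For $0\le t\le t_1$ and $x\in I$ define
\[
\gamma(t,x):=\max\big(\{y_0\}\cup\{y\in[y_0,y_1]\mid(x,y)\in\O_t\}\big).
\]
This function is upper semicontinuous and less than $y_1$. In $\Int Q$, the set $\O_t$ is given by $y\le\gamma(t,x)$.

Given a positive integer $k$, a \emph{step} of sign $\pm$ and size $\sigma>0$ at time $t$ is a pair of points
\[
z\notin\O_t,\qquad z+\sigma(\pm1,k)\in\O_t.
\]
Its \emph{position} $X$ is the smaller of the two first coordinates. Since $\O_t$ is closed, the segment joining the two points contains steps of the same sign and of every sufficiently small size. A step in $\Int Q$ at a time $t\le t_1$ satisfies
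\begin{equation}\label{step}
\pm\big(\gamma(t,X+\sigma)-\gamma(t,X)\big)>k\sigma.
\end{equation}

\begin{Lemma}\label{alt}
Assume \eqref{crit} and let $\oz$ be ascending. Suppose either that $\inf H=0$, or that $H$ is nonconstant and $T$ is finite and continuous near $\oz$. Then for all large $k$ and all $t$ with $|t-\ot|<1/k$, the ball $\B(\oz;1/k)$ does not contain $k$ steps at time $t$ with a common size, increasing positions, and alternating signs.
\end{Lemma}
{\bf Proof.} Fix $\tau\in(0,\ot)$ with $\B(\oz;2M\tau)\subset\Int Q$, and put $t_0:=\ot-\tau$. In the second case choose $Q$ and $\tau$ so that $T$ is continuous on $Q$ and $T<t_0$ on its bottom side. In that case, \eqref{incr} shows that for $t_0\le t\le t_1$ we have $\gamma>y_0$, and $T(x,y)\ge t$ if and only if $y\ge\gamma(t,x)$. In particular, $\gamma$ is then continuous for these times.

Suppose that such steps exist, at times $t_k$ and with sizes $\sigma_k$, for infinitely many $k$. Transport them back to $t_0$ by Lemma \ref{transport}(ii). For large $k$ they stay in $\Int Q$. By \eqref{step}, steps of equal size and opposite signs never have the same position, so their order is preserved. We can therefore choose three consecutive steps with signs $+,-,+$ and positions $X_1(t)<X_2(t)<X_3(t)$ such that $X_3(t_0)-X_1(t_0)=O(1/k)$. Also $\sigma_k\to0$. Along a subsequence, all three positions at time $t_0$ converge to one point $x_*$.

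Fix $s\in\R$ and $\ve>0$. For $k>|s|$, maximize
\[
\psi(t,x):=\gamma(t,x)-sx-(H(s)+\ve)t\quad\mbox{over}\quad t_0\le t\le t_k,\ \ X_1(t)\le x\le X_2(t)+\sigma_k.
\]
By \eqref{step}, at a maximizer $(t,x)$ the point $x$ lies strictly between its two bounds. We claim that $t=t_0$. Suppose that $t>t_0$. If $\gamma(t,x)=y_0$, a small decrease of $t$ increases $\psi$. Otherwise $(x,\gamma(t,x))\in\O_t\cap\Int Q$, and Lemma \ref{back}(i) with $p=(-s,1)$ and a small time step $\tau'$ increases $\psi$ by at least $\ve\tau'$. This proves the claim.

Compare the maximum with the value at $(t_k,X_1(t_k)+\sigma_k)$, where $\gamma\ge\oy-1/k$. Letting $k\to\infty$ and then $\ve\downarrow0$, we obtain
\[
\oy-\gamma(t_0,x_*)-s(\ox-x_*)\le\tau H(s)\quad\mbox{for all }s\in\R.
\]
Since $H$ is bounded, $x_*=\ox$. Since $\oz\notin\O_{t_0}$, it follows that
\begin{equation}\label{peak}
0<\oy-\gamma(t_0,\ox)\le\tau\inf H.
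\end{equation}
This is a contradiction in the first case.

In the second case, minimize $\gamma(t,x)-sx-(H(s)-\ve)t$ over $t_0\le t\le t_k$ and $X_2(t)\le x\le X_3(t)+\sigma_k$. Again \eqref{step} excludes the lateral sides. The point $z:=(x,\gamma(t,x))$ lies outside $\O_{t'}$ for all $t'<t$. Apply Lemma \ref{back}(ii) with $p=(-s,1)$ and let $t'\uparrow t$. For small $\tau'$, continuity gives $z'\in\B(z;M\tau')$ with $T(z')\ge t-\tau'$ and $\la p,z-z'\ra\ge H(s)\tau'$. If $t>t_0$, this lowers the minimized function by at least $\ve\tau'$. So the minimum is attained at time $t_0$.

Compare it with the value at $(t_k,X_3(t_k))$, where $\gamma\le\oy+1/k$. In the limit, $\oy-\gamma(t_0,\ox)\ge\tau H(s)$ for all $s$. Together with \eqref{peak}, this makes $H$ constant, a contradiction. $\h$

\medskip
\noindent{\bf Proof of Theorem \ref{sharp}.} \emph{Sufficiency.} By Theorem \ref{main} and a rotation we may assume \eqref{crit}. The condition in (i) gives $\inf H=0$, and that in (ii) says that $H$ is not a positive constant. Both conditions are invariant under reflection, so it suffices to treat ascending points. In (ii) we consider only those in the given open set.

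Fix such a point $\oz$, and a large $k$ as in Lemma \ref{alt}. Put
\[
{\cal N}:=(\ot-1/k,\ot+1/k)\times\B^{\rm o}(\oz;1/k).
\]
Countably many sets $\cal N$ cover the pairs $(T(z),z)$ in question. By Lemma \ref{mono}, it is enough to show that almost every $z$ with $(T(z),z)\in\cal N$ is a monotone point. Let $Z$ be the relatively closed set of points of $\cal N$ every neighborhood of which contains steps of both signs.

Suppose that $(T(z),z)\in{\cal N}\setminus Z$. Then a neighborhood $(t_-,t_+)\times D\subset\cal N$ contains no step of one sign, say $+$, and we may assume that $T>t_-$ on the ball $D$. Thus $\min\{T,t_+\}$ is nondecreasing on $D$ in the direction $(1,k)$. By \eqref{incr} it is also nondecreasing in the direction $e_2$. So $z$ is a monotone point.

For fixed $t$, the points $z$ with $(t,z)\in Z$ have fewer than $k$ distinct first coordinates. Otherwise, choose steps of alternating signs very close to $k$ such points. Transport them to a common time slightly before $t$, and reduce them to a common size. This contradicts Lemma \ref{alt}.

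The projection of $Z$ to the $(t,x)$-plane is $\sigma$-compact, and it is therefore null by Fubini's theorem. Hence, for a.e.\ $x$, the function $T(x,\cdot)$ maps $\{y\mid(T(x,y),x,y)\in Z\}$ into a null set. On this set of $y$, Lemma \ref{transport}(i) and \eqref{incr} give $|y-y'|\le M|T(x,y)-T(x,y')|$, so the set is itself null. Thus the Borel set $\{z\mid(T(z),z)\in Z\}$ is null, as required.

\emph{Necessity.} Suppose that $0<\inf h\le\sup h<\infty$ on a line. After a rotation, homogeneity gives \eqref{crit} and $c:=\inf H>0$. Then $h^+(p)\ge cp_2$ for all $p$, so \eqref{HJ} yields $U(t,x,y)\le U(0,x,y-ct)$. Take a compact nowhere dense set $K\subset\R$ of positive measure, and put
\[
\O:=(K\times\{0\})\cup\{y\le-1\}.
\]
For $0<y<c/M$ we have $T(x,y)\le y/c<1/M$ if $x\in K$. If $x\notin K$, Lemma \ref{transport}(i) gives $T(x,y)\ge1/M$. So $T$ is finite and discontinuous at every point of $K\times(0,c/M)$.

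If $h=1$ on a line, then after a rotation $H$ is a constant $c>0$. The function $y+g(x)-ct$ solves \eqref{HJ} for smooth $g$, and hence for continuous $g$ by (F2). Apply Lemma \ref{graph} with a periodic nowhere differentiable function $g$. $\h$

\section{Minimal Time Functions in Dimension Three}

In this section we show that the planar results do not extend to $\R^3$. Let $\Delta\subset\R^2$ be an equilateral triangle centered at $0$, with vertices $v_1,v_2,v_3$. Then $Y:=\Gamma(\Delta)$ is the union of the three rays $\R_+v_j$. Subgradients that stay away from $Y$ force regularity by Theorem \ref{walls}. Confining them, or the supergradients, to three such rays does not.

\begin{Lemma}\label{rough}
There is a continuous periodic function $g\colon\R^2\to\R$ that is calm at no point and satisfies $-\Hat\partial(-g)(x)\subset Y$ for all $x$.
\end{Lemma}
{\bf Proof.} Let $\cal G$ be the set of continuous $\mathbb Z^2$-periodic viscosity subsolutions of $d(\nabla g;Y)=0$. It contains the constants, and by (F2) it is complete in the uniform norm. Let ${\cal G}_m$ consist of those $g\in\cal G$ for which there is $x$ with $|g(y)-g(x)|\le m\|y-x\|$ on $\B(x;1/m)$. Each ${\cal G}_m$ is closed. By Baire's theorem, it suffices to show that it has empty interior.

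Let $g\in\cal G$, $\ve\in(0,1)$, and $\eta:=\ve/(5m)$. Choose a periodic, locally finite, $\eta$-dense set $X\subset\R^2$. Choose a continuous nondecreasing function $\phi$, within $\ve$ of the identity, that is constant near each of the finitely many values of $g$ on $X$. Then $\phi\circ g\in\cal G$ is constant near each $x_0\in X$. For each such $x_0$, add to it the function
\[
\ve\min\Big\{\rho^{-1}\max_j\la v_j,x-x_0\ra-1,\ 0\Big\}.
\]
Here $\rho>0$ is so small that the supports are disjoint and each lies in $\B^{\rm o}(x_0;\eta)$ and in an open set where $\phi\circ g$ is constant. These functions are subsolutions by (F2). Since being a subsolution is a local property, the result $\tilde g$ lies in $\cal G$, within $2\ve$ of $g$.

Every ball $\B(x;2\eta)$ contains two points at which the values of $\tilde g$ differ by $\ve$. One of these values differs from $\tilde g(x)$ by at least $\ve/2>2m\eta$. Hence $\tilde g\notin{\cal G}_m$. $\h$

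\begin{Theorem}
Consider the game $\dot y=a+b$ in $\R^3$, with $a\in2\Delta\times[-1,1]$ and $b\in\Delta\times\{0\}$. Its Hamiltonian is positive off three coplanar rays and is unbounded on every straight line. Nevertheless, there is a closed target for which $T$ is finite, uniformly continuous, and calm at no point of $\R^3\setminus\O$.
\end{Theorem}
{\bf Proof.} For $q\in\R^2$, let $\lambda_1\le\lambda_2\le\lambda_3$ be the numbers $\la q,v_j\ra$ in increasing order. Their sum is zero, so
\[
h(q,p_3)=|p_3|-2\lambda_1-\lambda_3=|p_3|+\lambda_2-\lambda_1.
\]
Thus $h\ge0$, and $h$ vanishes exactly on $Y\times\{0\}$. If $h$ were bounded on a line with direction $\xi$, then $h(\pm\xi)=0$, which is impossible.

Take $g$ from Lemma \ref{rough} and put $W:=x_3+g(x_1,x_2)-t$. This is a supersolution of \eqref{HJ} because $h(q,1)\ge1$ for all $q$. It is a subsolution because $h(q,1)=1$ for $q\in Y$. By Lemma \ref{graph}, the target $\{x_3+g\le0\}$ has the minimal time function $(x_3+g)^+$. $\h$

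\medskip
Finally, Corollary \ref{generic} also fails in $\R^3$.

\begin{Example}{\rm
Let $\dot y=a+b$ with $a\in[-1,1]^2\times\{0\}$ and $b\in(\{(0,0)\}\times[-1,1])+\B(0;w)$, where $0\le w<1$. Then $h(p)=|p_1|+|p_2|-|p_3|-w\|p\|$. Choose a unit vector $\xi=(0,\xi_2,\xi_3)$ with $|\xi_2|-|\xi_3|=w$. We have
\[
h(e_1+s\xi)=1+w|s|-w\sqrt{1+s^2}\in[1-w,1]\quad\mbox{for all }s\in\R.
\]
The orthogonal projection of the game onto the plane spanned by $e_1$ and $\xi$ has the restriction of $h$ as its Hamiltonian. Take as target the cylinder over the planar target constructed in the proof of Theorem \ref{sharp}(i). Thus, for every $w\in[0,1)$, there is a closed target for which $T$ is discontinuous on a subset of $\dom T\setminus\O$ of positive measure.}
\end{Example}

\begin{thebibliography}{99}
\small
\bibitem{ABC} P. Albano, V. Basco and P. Cannarsa, Partial Lipschitz regularity of the minimum time function for sub-Riemannian control systems, arXiv:2209.08866.
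\bibitem{BCD} M. Bardi and I. Capuzzo-Dolcetta, \emph{Optimal Control and Viscosity Solutions of Hamilton--Jacobi--Bellman Equations}, Birkh\"auser, 1997.
\bibitem{BSU} B. Bollob\'as, P. Smith and A. Uzzell, Monotone cellular automata in a random environment, Combin. Probab. Comput. 24 (2015).
\bibitem{BBL} J. M. Borwein, J. V. Burke and A. S. Lewis, Differentiability of cone-monotone functions on separable Banach space, Proc. Amer. Math. Soc. 132 (2004).
\bibitem{CMN} P. Cannarsa, A. Marigonda and K. T. Nguyen, Optimality conditions and regularity results for time optimal control problems with differential inclusions, arXiv:1311.4415.
\bibitem{Ca} P. Cardaliaguet, Nonsmooth semipermeable barriers, Isaacs' equation, and application to a differential game with one target and two players, Appl. Math. Optim. 36 (1997).
\bibitem{CC} Y. Chabrillac and J.-P. Crouzeix, Continuity and differentiability properties of monotone real functions of several real variables, Math. Programming Stud. 30 (1987).
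\bibitem{CNN} G. Colombo, K. T. Nguyen and L. V. Nguyen, Non-Lipschitz points and the SBV regularity of the minimum time function, arXiv:1211.7039.
\bibitem{ES} L. C. Evans and P. E. Souganidis, Differential games and representation formulas for solutions of Hamilton--Jacobi--Isaacs equations, Indiana Univ. Math. J. 33 (1984).
\bibitem{G} Y. Giga, \emph{Surface Evolution Equations: A Level Set Approach}, Birkh\"auser, 2006.
\bibitem{I} R. Isaacs, \emph{Differential Games}, Wiley, 1965.
\bibitem{Li} P.-L. Lions, Regularizing effects for first-order Hamilton--Jacobi equations, Applicable Anal. 20 (1985).
\bibitem{Mar} E. Marconi, Regularity estimates for scalar conservation laws in one space dimension, J. Hyperbolic Differ. Equ. 15 (2018).
\bibitem{ML} K. Margellos and J. Lygeros, Hamilton--Jacobi formulation for reach-avoid differential games, IEEE Trans. Automat. Control 56 (2011).
\bibitem{Mat} H. Matano, Nonincrease of the lap-number of a solution for a one-dimensional semilinear parabolic equation, J. Fac. Sci. Univ. Tokyo Sect. IA Math. 29 (1982).
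\bibitem{MBT} I. M. Mitchell, A. M. Bayen and C. J. Tomlin, A time-dependent Hamilton--Jacobi formulation of reachable sets for continuous dynamic games, IEEE Trans. Automat. Control 50 (2005).
\bibitem{MN} B. S. Mordukhovich and N. M. Nam, Subgradients of minimal time functions under minimal requirements, arXiv:1009.1585.
\bibitem{NC} N. M. Nam and D. V. Cuong, Subgradients of minimal time functions without calmness, arXiv:1705.07555.
\bibitem{Sa} S. Saks, \emph{Theory of the Integral}, 2nd ed., Warsaw, 1937.
\bibitem{So} P. Soravia, Pursuit-evasion problems and viscosity solutions of Isaacs equations, SIAM J. Control Optim. 31 (1993).
\end{thebibliography}
\end{document}
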